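# Wavelet Estimation of Many Inner Products: Minimax Theory and Application

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*A connectivity study observes $M$ noisy curves and asks for the inner product of every pair. For one pair from a Besov ball of order $\alpha$ with $p\ge2$, the parametric rate is attainable only if $\alpha\ge1/4$. This paper shows that the barrier can affect only a limited number of partners of each curve, although nothing is assumed about how the curves are related. The noises are independent, white and Gaussian with known level $n^{-1/2}$, and $\log M\le n\le M^b$ for a fixed $b$. For every $m\le M$, the minimax mean of the $m$ largest squared errors in a row of the matrix has order $L/n+(L/(n^2m))^{4\alpha/(4\alpha+1)}$, where $L=\log(eM/m)$. One adaptive estimator, defined by exhaustive search, attains this rate for all $m$. For $\alpha<1/4$, a polynomial-time estimator attains the rate for a whole row, and it attains the exact parametric minimax constant when $M/n^{1/(4\alpha)-1}\to\infty$. The minimax rate is also found for regression with large known noise and no smoothness. Strong correlations, unlike inner products, remain subject to the barrier.*

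**Keywords:** Adaptation, Connectivity, Gram matrix, Quadratic functional, Sudakov minoration.

## 1. Introduction

Consider $M\ge2$ curves $f_1,\dots,f_M\in L_2[0,1]$, each observed in its own Gaussian white noise. Fix an orthonormal wavelet basis consisting of a father function $\psi_{-1,0}$ and wavelets $\psi_{jk}$, $j\ge0$, $0\le k<2^j$. The data are

$$y_{ijk}=\theta_{ijk}+n^{-1/2}z_{ijk},\qquad \theta_{ijk}=\int_0^1 f_i\psi_{jk},\tag{1.1}$$

where the $z_{ijk}$ are independent standard normal variables and $n\ge2$ is known. The problem is to estimate the Gram matrix

$$\Gamma_{il}=\int_0^1 f_if_l,\qquad 1\le i,l\le M.\tag{1.2}$$

For centered curves this is their matrix of covariances.

The problem comes from Efromovich and Smirnova (2014). In their fMRI study each curve is the signal of one voxel. They denoise the voxels separately by blockwise wavelet shrinkage, correlate the estimates, and count the pairs whose correlation exceeds a threshold. Their minimax theory concerns a single curve, and it leaves open how accurately the matrix itself can be estimated.

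As in their upper bound, every curve is assumed to lie in a Besov ball with $\alpha>0$, $2\le p\le\infty$ and $1\le q\le\infty$:

$$B=B^\alpha_{pqQ}=\Big\{f:\ |\theta_{-1,0}|+\Big(\sum_{j\ge0}\big[2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big]^q\Big)^{1/q}\le Q\Big\}.$$

By the Hölder inequality,

$$\sum_k\theta_{jk}^2\le Q^22^{-2\alpha j},\qquad j\ge0,\ f\in B.\tag{1.3}$$

The curves are deterministic, and no sparsity, low rank or spatial regularity is imposed on $\Gamma$.

For two curves, polarization reduces the problem to estimating a quadratic functional. The minimax mean squared error then has order

$$n^{-1}+n^{-8\alpha/(4\alpha+1)},\tag{1.4}$$

so the parametric rate requires $\alpha\ge1/4$. See Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). Efromovich and Low (1996) treat adaptation, Cai and Low (2005) treat $p<2$, and Singh, Sriperumbudur and Póczos (2018) treat inner products of densities.

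Unrelated curves cannot improve the worst-case error for a prescribed pair. But how many pairs can be that difficult at the same time? We show that, with high probability, every curve has fewer than

$$m_*=n^{-1}(n/\log M)^{1/(4\alpha)}\tag{1.5}$$

partners for which the error exceeds a constant multiple of $\sqrt{\log M/n}$. This holds when $\log M\le n\le M^b$ for a fixed $b$. The number $m_*$ does not grow with $M$, and its order is optimal when $1\ll m_*\le\sqrt M$. The result follows from a minimax theorem for all the ordered errors in a row of $\Gamma$.

The closest earlier ideas come from matrix estimation. Spectral thresholding needs only a bound on the nuclear norm to control an average squared error (Koltchinskii, Lounici and Tsybakov 2011; Chatterjee 2015). The left singular vectors of a wide matrix can be recoverable when the right ones are not (Cai and Zhang 2018; Ndaoud 2022). Our spectral estimator applies these two ideas on each wavelet scale. An average error bound allows the number of badly estimated partners to grow with $M$, so (1.5) needs a different construction. In functional data analysis, Golovkine et al. (2023) use the Gram matrix to compute principal components, and Berger and Holzmann (2024) find minimax rates for a different object, the covariance kernel in time.

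Section 2 contains the minimax theory. Section 3 returns to regression with large noise and to counting connected voxels. All proofs are in Section 4.

## 2. Joint Minimax Theory

For $x\in\mathbb R^M$, let $|x|$ be the Euclidean norm, and let $|x|_m$ be the Euclidean norm of the $m$ entries that are largest in absolute value. Thus $|x|_1=\max_l|x_l|$. A subscript $i$ on a matrix denotes its $i$th row, written as a column. The loss

$$\ell_{im}(\tilde\Gamma)=m^{-1}|\tilde\Gamma_i-\Gamma_i|_m^2\tag{2.1}$$

is the mean of the $m$ largest squared errors in row $i$. Set

$$L_m=\log(eM/m),\qquad \Psi(L,m)=\frac Ln+\Big(\frac{L}{n^2m}\Big)^{4\alpha/(4\alpha+1)}.\tag{2.2}$$

Estimators may be randomized, and $B^M$ denotes the set of all $M$-tuples of curves from $B$. Call an estimator *pairwise* if $\tilde\Gamma_{il}$ uses only the observations of curves $i$ and $l$. Inner products of separately denoised curves are an example.

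**Theorem 2.1** (Lower Bound). *Consider model (1.1) with $\log M\le n$. There is $c=c(\alpha,Q)>0$ for which the following statements hold.*

*(a) For every $m\le M$ and every estimator there are curves in $B$ such that, with probability at least $1/40$, at least $m/120$ off-diagonal entries of the first row have squared error at least $c\Psi(L_m,m)$. Moreover,*

$$\inf_{\tilde\Gamma}\sup_{B^M}E\,\ell_{1m}(\tilde\Gamma)\ge c\,\Psi(L_m,m).\tag{2.3}$$

*For $m=M$, (2.3) also holds for the loss averaged over all rows.*

*(b) Every pairwise estimator satisfies $\sup_{B^M}E\,\ell_{1M}(\tilde\Gamma)\ge c\,n^{-8\alpha/(4\alpha+1)}$.*

Part (b) shows that any improvement on (1.4) must use the other curves. We first construct the estimator for one block of $K$ coefficients. Write the data as an $M\times K$ matrix $X=F+\varepsilon Z$, where $Z$ has independent standard normal entries. In (1.1), $\varepsilon=n^{-1/2}$. The block contributes $S=FF^\top$ to $\Gamma$, and its *raw estimate* is $\bar S=XX^\top-K\varepsilon^2I$.

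Fix $t\in\{0,\log M\}$. The second choice will give bounds that hold in all rows at once. Put

$$s^2=2\varepsilon^2,\qquad w_m^2=m(L_m+t)+\log n,\qquad \delta_m=As^2\big(w_m\sqrt K+w_m^2\big),\tag{2.4}$$

with $A=1100$, a constant that has not been optimized.

*Step 1: duplicate the data.* Generate an independent copy $Z'$ of $Z$ and set $X^{(1)}=X+\varepsilon Z'$, $X^{(2)}=X-\varepsilon Z'$. This standard device (Nemirovski 2000) gives two independent observations of $F$ with noise variance $s^2$. Let $S^{(1)}$ and $S^{(2)}$ be their raw estimates.

*Step 2: merge contrasts.* For each power of two $m\le M$, fix a finite set $U_m$ consisting of $0$ and of unit vectors with at most $m$ nonzero entries, such that $\max_{u\in U_m}\langle u,x\rangle\ge|x|_m/2$ for all $x$. A union of $1/2$-nets, one for each support, has this property. Starting from $0$, select greedily a maximal subset $N_m\subset U_m$ whose distinct members satisfy

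$$(u-v)^\top S^{(1)}(u-v)>2\delta_m.\tag{2.5}$$

For $u\in U_m$, let $\pi_m(u)$ be the first $v\in N_m$ for which (2.5) fails.

*Step 3: fit each row.* Find the smallest $a\ge0$ for which some $x\in\mathbb R^M$ satisfies

$$\max_l|x_l|\le a^2,\qquad |\langle u,x\rangle-\langle\pi_m(u),S^{(2)}_i\rangle|\le a\sqrt{\delta_m}\tag{2.6}$$

for all powers of two $m\le M$ and all $u\in U_m$. Let $\hat S_i$ be the shortest such $x$.

Fitting a vector to finitely many contrasts is the principle of the polyhedral estimate of Juditsky and Nemirovski (2020). The gain here comes from Step 2. A contrast $u$ defines the curve $F^\top u$, and $\langle u,S_i\rangle$ is the inner product of that curve with curve $i$. Contrasts that define nearly the same curve can therefore share one estimate. The first copy of the data identifies them without estimating any curve, and Sudakov's inequality limits the number that remain.

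The estimator $\hat\Gamma$ is a sum over blocks. The father coefficient and the scales with $2^j<n$ form one coarse block, for which we use the raw estimate. Each scale with $n\le2^j\le n^2M$ is a block to which Steps 1–3 are applied. Finer scales are ignored. The estimator does not use $\alpha,p,q$ or $Q$, and it need not be symmetric.

**Theorem 2.2** (Upper Bound). *Consider model (1.1) with $\log M\le n\le M^b$. There is $C=C(\alpha,Q,b)$ such that, for all curves in $B$, the following statements hold.*

*(a) With $t=0$, for every $i$ and every $m\le M$,*

$$E\,\ell_{im}(\hat\Gamma)\le C\,\Psi(L_m,m).\tag{2.7}$$

*(b) With $t=\log M$, with probability at least $1-2/M$,*

$$\ell_{im}(\hat\Gamma)\le C\,\Psi(\log M,m)\quad\text{for all } i \text{ and } m.\tag{2.8}$$

Thus $\Psi(L_m,m)$ is the minimax rate, including its logarithmic factors, and one estimator attains it for every $m$.

**Corollary 2.1** (Exceptional Pairs). *Under the assumptions of Theorem 2.2(b), with probability at least $1-2/M$, every row of $\hat\Gamma$ has fewer than $m_*$ errors larger than $C\sqrt{\log M/n}$.*

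*Conversely, fix any $C_1$ and suppose that $m_*\to\infty$ and $m_*\le\sqrt M$. There is $c_1>0$ such that, eventually, every estimator makes at least $c_1m_*$ errors larger than $C_1\sqrt{\log M/n}$ in the first row, with probability at least $1/40$, for some curves in $B$.*

Steps 2 and 3 involve exponentially many contrasts. For $m=M$ they can be replaced by an eigendecomposition. Take $t=0$, let $P$ project onto the eigenvectors of $S^{(1)}$ with eigenvalues above $2\delta_M$, and estimate $S_i$ by $PS^{(2)}_i$. This is blockwise thresholding with a matrix in place of the block energy.

Let $\check\Gamma$ use this rule on the scales $\sqrt n\le2^j\le n^2M$, use the raw estimate on coarser scales, and ignore finer ones. It is computable in time polynomial in $n$ and $M$. Define

$$\xi_{il}=\sum_{j,k}(\theta_{ijk}z_{ljk}+\theta_{ljk}z_{ijk}),$$

which for $i\ne l$ is centered normal with variance $\|f_i\|^2+\|f_l\|^2$.

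**Theorem 2.3** (Efficiency). *Consider model (1.1) with $0<\alpha<1/4$ and $M\ge\log n$. For all curves in $B$ and every $i$,*

$$\frac1M\sum_lE\big(\check\Gamma_{il}-\Gamma_{il}-n^{-1/2}\xi_{il}\big)^2\le C(\alpha,Q)\big[(n^2M)^{-4\alpha/(4\alpha+1)}+n^{-1-\alpha}\big].\tag{2.9}$$

*If $n\to\infty$ and $M/n^{1/(4\alpha)-1}\to\infty$, then*

$$\inf_{\tilde\Gamma}\sup_{B^M}\max_iE\,\ell_{iM}(\tilde\Gamma)=\frac{2+o(1)}n\sup_{f\in B}\|f\|^2,\tag{2.10}$$

*and $\check\Gamma$ attains this value.*

In the regime of (2.10), the right side of (2.9) is $o(1/n)$. The classical efficient expansion therefore holds for all but a vanishing fraction of the entries in each row, even though $\alpha<1/4$.

## 3. Application: Voxel Connectivity

In an imaging study the observations follow the regression model

$$Y_{ih}=f_i(h/n)+\sigma z_{ih},\qquad h=1,\dots,n,\tag{3.1}$$

with independent standard normal $z_{ih}$ and a large $\sigma$. Take the target to be $\Gamma_{il}=n^{-1}\sum_hf_i(h/n)f_l(h/n)$. The sample inner product has variance of order $\sigma^4/n$, because it multiplies two noises. With many voxels this term can be reduced without any smoothing in time.

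**Theorem 3.1** (Large Noise). *Consider model (3.1) with known $\sigma\ge1$ and $\log M\le n\le M^b$. Over all curves with $n^{-1}\sum_hf_i^2(h/n)\le1$, and for every $m\le M$,*

$$\inf_{\tilde\Gamma}\sup\max_iE\,\ell_{im}(\tilde\Gamma)\asymp\min\Big\{1,\ \frac{\sigma^4L_m}n,\ \frac{\sigma^2L_m}n+\sigma^2\sqrt{\frac{L_m}{nm}}\Big\},\tag{3.2}$$

*with constants depending only on $b$.*

When $M\ge n$, the minimax average squared error in a row has order $\min(1,\sigma^2/n)$. The study of Efromovich and Smirnova (2014) has 300 time points per resting session and 11 slices of 80–130 voxels, so its dimensions are in this range. We make no numerical claim about those data.

Next consider counts in model (1.1). Let $d_i(\tau)$ be the number of $l\ne i$ with $\Gamma_{il}>\tau$, and let $\hat d_i(\tau)$ be the same count for $\hat\Gamma$. Put $\Delta=C\sqrt{\log M/n}$. On the event of Corollary 2.1,

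$$d_i(\tau+\Delta)-m_*\le\hat d_i(\tau)\le d_i(\tau-\Delta)+m_*\quad\text{for all } i \text{ and } \tau.\tag{3.3}$$

This remains true if $l$ is restricted to a subset, such as the opposite hemisphere.

Correlations $\rho_{il}=\Gamma_{il}/(\|f_i\|\|f_l\|)$ behave differently, because an error in one norm affects a whole row.

**Proposition 3.1** (Correlations). *Assume the conditions of Theorem 2.2(b), and restrict the curves by $\|f_i\|\ge\kappa$, where $0<\kappa<Q$ is known. Constants may depend on $\kappa$.*

*(a) Every estimator satisfies $\sup M^{-1}\sum_lE(\tilde\rho_{1l}-\rho_{1l})^2\ge c\,n^{-8\alpha/(4\alpha+1)}$.*

*(b) Put $\hat V_i=\max(\hat\Gamma_{ii},\kappa^2)$ and $\hat\rho_{il}=\hat\Gamma_{il}/(\hat V_i\hat V_l)^{1/2}$. With probability at least $1-2/M$, the bound*

$$|\hat\rho_{il}-\rho_{il}|\le C\sqrt{\log M/n}+C|\rho_{il}|\sqrt{\Psi(\log M,1)}$$

*has fewer than $m_*$ exceptions in each row.*

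So correlations of order $\sqrt{\log M/n}$, the usual scale for significance thresholds, share the improvement. Strong correlations in general do not.

## 4. Proofs

Generic positive constants are denoted by $C$ and $c$. For random variables, $\|\cdot\|_r$ is the $L_r$-norm. We use three facts.

First, let $Z$ be a $d\times K$ standard Gaussian matrix and let $x>0$. The inequalities

$$\|Z\|\le\sqrt d+\sqrt K+x,\qquad\|ZZ^\top-KI\|\le2\sqrt K(\sqrt d+x)+(\sqrt d+x)^2\tag{4.1}$$

fail with probabilities at most $e^{-x^2/2}$ and $2e^{-x^2/2}$, respectively. This follows from the singular value bounds of Davidson and Szarek (2001).

Second, if $N$ points $x_1,\dots,x_N$ are at mutual distances at least $\gamma$ and $z$ is a standard Gaussian vector, then $E\max_h\langle x_h,z\rangle\ge c\gamma\sqrt{\log N}$. This is Sudakov's inequality (Ledoux and Talagrand 1991).

Third, let $\eta\in\mathbb R^M$ have centered normal entries with variances at most one and arbitrary dependence. Put $\Xi=M^{-1}\sum_le^{\eta_l^2/4}$, so that $E\,\Xi\le\sqrt2$. Jensen's inequality, applied to the $m$ largest entries, gives

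$$|\eta|_m^2\le4m\log(M\Xi/m)\quad\text{for all } m.\tag{4.2}$$

Also note that $mL_m$ increases on $1\le m\le M$. Hence $\delta_m$ increases and $w_m^2\ge\log(enM)$.

**A prior for the lower bounds.** Given $m$, put $G=\lceil m/3\rceil$ and $R=\lfloor M/G\rfloor$. Then $R\ge2$ and $\log R\asymp L_m$. Set aside the first $G$ curves, and call the first $G_0\le G$ of them *anchors*. From the other curves form $G$ disjoint groups of size $R-1$.

Give the groups independent labels $\beta_g$, uniform on $\{0,\dots,R-1\}$. Label $\beta_g$ *selects* the corresponding member of group $g$, and label $0$ selects nobody. Let $v\in\mathbb R^K$ be a unit vector and let $\Theta'\le\Theta$. On one block, anchors have coefficients $\sqrt\Theta\,v$ and selected curves have coefficients $\sqrt{\Theta'}\,v$. All other coefficients are zero.

**Lemma 4.1.** *Suppose that one of the following holds:*

*(i) $v$ is fixed and $\Theta'\le\varepsilon^2\log R$;*

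*(ii) $v$ is uniform on $\{\pm K^{-1/2}\}^K$ and $G\Theta'^2+2G_0\Theta\Theta'\le K\varepsilon^4\log R$.*

*Then, for any estimator and any anchor $i$, with probability at least $1/40$ under the prior, at least $m/120$ off-diagonal entries of row $i$ have squared error at least $\Theta\Theta'/4$.*

*Proof.* Let $P_\beta$ be the law of the data given the labels, and let $N\le G$ be the number of selected curves. We first show that

$$\mathrm{KL}(P_\beta,P_0)\le\tfrac12G\log R.\tag{4.3}$$

In case (i) the divergence equals $N\Theta'/(2\varepsilon^2)$, which gives (4.3).

In case (ii), put $\mu=N\Theta'/(K\varepsilon^2)$ and $\mu_0=G_0\Theta/(K\varepsilon^2)$. The anchors' data have the same law under $P_\beta$ and $P_0$. Given those data, the signs of $v$ are independent, with means $\nu_h$. For a standard normal $z$,

$$E\nu_h^2=E\{\mathrm{sign}(v_h)\nu_h\}=E\tanh(\mu_0+\sqrt{\mu_0}\,z)\le\mu_0,$$

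because $\tanh$ is odd and 1-Lipschitz. Let $v,v'$ be independent draws from this conditional law. The conditional second moment of the likelihood ratio under $P_0$ is

$$E\,e^{K\mu\langle v,v'\rangle}=\prod_{h=1}^K(\cosh\mu+\nu_h^2\sinh\mu)\le\exp\Big(K\mu^2/2+\mu\sum_h\nu_h^2\Big).$$

Its logarithm bounds the conditional divergence. Averaging gives

$$\mathrm{KL}(P_\beta,P_0)\le K(\mu^2/2+\mu\mu_0),\tag{4.4}$$

and (4.3) follows.

Decode $\beta_g$ from row $i$ as follows. If exactly one estimated entry in group $g$ exceeds $\sqrt{\Theta\Theta'}/2$, return its position, and otherwise return $0$. A wrongly decoded group contains an error of size at least $\sqrt{\Theta\Theta'}/2$.

Let $W$ count the wrongly decoded groups and put $\bar e=EW/G$. Since the labels are independent, (4.3) bounds the sum of their mutual informations with the data. Fano's inequality and concavity of the binary entropy $H$ yield

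$$(1-\bar e)\log R-H(\bar e)\le\tfrac12\log R.$$

As $H(1/20)<0.2<0.45\log2$, this forces $\bar e>1/20$. Since $W\le G$, we obtain $P(W\ge G/40)\ge1/40$. Finally, $G\ge m/3$. ∎

*Proof of Theorem 2.1.* Apply Lemma 4.1 with $G_0=G$ and $\varepsilon^2=1/n$. Let $c_0$ be a small constant.

For the first term of $\Psi$, use case (i) on the father coefficient, with $\Theta=Q^2$ and $\Theta'=c_0L_m/n$. The requirement $\Theta'\le\Theta$ holds because $L_m\le2n$.

For the second term, let $K=2^j$ be the smallest power of two that is at least $(n^2m/L_m)^{1/(4\alpha+1)}$. The latter number is at least one. Use case (ii) on scale $j$, with $\Theta=\Theta'=c_0K^{-2\alpha}$. Every curve has Besov norm at most $\sqrt{c_0}\le Q$, and

$$3G\Theta^2n^2/K\le3c_0^2L_m\le\log R.$$

Here $\Theta\Theta'$ has the order of the second term of $\Psi$.

Choosing the prior that corresponds to the larger term proves the probability statement and (2.3). When $m=M$, at least a third of the rows are anchors, which proves the statement about the average.

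For (b), take the prior in case (ii) with $m=M$, so that $R\in\{2,3\}$. This time let $K\asymp n^{2/(4\alpha+1)}$ and $\Theta=\Theta'=c_0K^{-2\alpha}$. Each group member $l$ is selected with probability $1/R$. By (4.4) with $N=G_0=1$, the two possible laws of the data for curves $1$ and $l$ have divergence at most $3n^2\Theta^2/(2K)\le1/2$. By Pinsker's inequality, a pairwise estimate of $\Gamma_{1l}\in\{0,\Theta\}$ errs by at least $\Theta/2$ with probability at least $1/6$. There are at least $M/3$ such $l$. Theorem 2.1 is proved.

**Bounds for one block.** The first lemma shows that $S^{(1)}$ measures distances between contrasts accurately enough.

**Lemma 4.2.** *With probability at least $1-(nM)^{-20}$, for all $m\le M$ and all $d\in\mathbb R^M$ with $|d|\le2$ and at most $2m$ nonzero entries,*

$$|d^\top(S^{(1)}-S)d|\le\tfrac12|F^\top d|^2+\delta_m.\tag{4.5}$$

*Proof.* Write $X^{(1)}=F+sZ$. Fix a set $J$ of $m'=\min(2m,M)$ rows, and let $Z_J$ be the corresponding submatrix. For $d$ supported on $J$,

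$$d^\top(S^{(1)}-S)d=2s\langle F^\top d,Z^\top d\rangle+s^2d_J^\top(Z_JZ_J^\top-KI)d_J.$$

The vector $F^\top d$ lies in the fixed space spanned by the rows of $F$ in $J$, whose dimension is at most $m'$. Apply the first part of (4.1) to the restriction of $Z_J$ to this space, and the second part to $Z_J$. Except with probability $3e^{-x^2/2}$, the two terms are bounded in absolute value, for all such $d$, by

$$\tfrac12|F^\top d|^2+8s^2(2\sqrt{m'}+x)^2\quad\text{and}\quad4s^2\big[2\sqrt K(\sqrt{m'}+x)+(\sqrt{m'}+x)^2\big].$$

With $x=7w_m$ and $m'\le2w_m^2$, this gives (4.5). There are at most $(eM/m')^{m'}\le e^{2w_m^2}$ sets $J$. The total failure probability is at most $\sum_m3e^{-22w_m^2}\le(nM)^{-20}$. ∎

**Lemma 4.3.** *Suppose that $|F_l|^2\le\Theta$ for all $l$ and that $t\le K$. Put $r=2+t$. Conditionally on any $X^{(1)}$ satisfying (4.5), for all $i$ and $m$,*

$$\big\|\,|\hat S_i-S_i|_m\big\|_r\le C\min\big\{\sqrt{\Theta\delta_m},\ \Theta\sqrt m\big\}.\tag{4.6}$$

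*The raw estimate satisfies, unconditionally,*

$$\big\|\,|\bar S_i-S_i|_m\big\|_r\le C(\varepsilon^2\Theta+\varepsilon^4K)^{1/2}w_m.\tag{4.7}$$

*The constant $C$ is absolute.*

*Proof.* Until the last step, $m$ is a power of two.

*Bias.* By (4.5) and the definition of $\pi_m$, we have $|F^\top(u-\pi_m(u))|^2\le6\delta_m$. Since $S_i=FF_i$,

$$|\langle u-\pi_m(u),S_i\rangle|\le\sqrt{6\Theta\delta_m}.\tag{4.8}$$

*Size of $N_m$.* By (2.5) and (4.5), the points $F^\top v$, $v\in N_m$, have squared mutual distances above $2\delta_m/3$. For a standard Gaussian $z\in\mathbb R^K$, the entries of $Fz$ have variances at most $\Theta$. Sudakov's inequality and (4.2) give

$$c\sqrt{\delta_m\log|N_m|}\le E\max_{v\in N_m}\langle v,Fz\rangle\le E|Fz|_m\le2\sqrt{\Theta mL_m}.$$

If $N_m$ contains some $v\ne0$, then also $2\delta_m/3<|F^\top v|^2\le m\Theta$. Together these inequalities show that

$$\log|N_m|+L_m+t\le C\Theta w_m^2/\delta_m\quad\text{whenever } N_m\ne\{0\}.\tag{4.9}$$

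*Noise.* Now write $X^{(2)}=F+sZ$, and let $e_i$ be the $i$th coordinate vector. Then

$$S^{(2)}_i-S_i=s(FZ_i+ZF_i)+s^2|Z_i|\,\eta+s^2(|Z_i|^2-K)e_i,\tag{4.10}$$

where $\eta_i=0$ and the entries $\eta_l=\langle Z_l,Z_i\rangle/|Z_i|$, $l\ne i$, are independent standard normal variables. There is a variable $\zeta\ge0$ with $P(\zeta>x)\le Ce^{-cx}$ such that, simultaneously for all $m$,

$$\begin{aligned}
&|FZ_i+ZF_i|_m^2\le C\Theta m(L_m+\zeta),\qquad|\eta|_m^2\le Cm(L_m+\zeta),\\
&\big||Z_i|^2-K\big|\le2\sqrt{K\zeta}+\zeta,\qquad\max_{v\in N_m}\langle v,\eta\rangle^2\le4(\log|N_m|+L_m+\zeta).
\end{aligned}\tag{4.11}$$

The first two bounds follow from (4.2), and the third from (4.1) with $d=1$. For the fourth, recall that the sets $N_m$ are fixed by the conditioning, and apply Markov's inequality to

$$\sum_me^{-L_m}|N_m|^{-1}\sum_{v\in N_m}e^{\langle v,\eta\rangle^2/4}.$$

Its mean is at most $2\sqrt2/e$, because $m$ runs over powers of two.

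Put $\omega=1+\zeta/(1+t)$. Then $\|\omega^2\|_r\le C$, $L_m+\zeta\le(L_m+t)\omega$ and $\zeta\le2K\omega$. In particular,

$$|Z_i|^2\le CK\omega,\qquad(|Z_i|^2-K)^2\le CK(1+t)\omega^2.$$

For $v\in N_m\setminus\{0\}$, relations (4.9)–(4.11) therefore give

$$\langle v,S^{(2)}_i-S_i\rangle^2\le C\omega^2\big[s^2\Theta w_m^2+s^4K\Theta w_m^2/\delta_m\big]\le C\omega^2\Theta\delta_m.\tag{4.12}$$

The last step uses $\delta_m\ge s^2w_m^2$ and $\delta_m^2\ge s^4Kw_m^2$. For $v=0$ the bound is trivial.

*The fit.* By (4.8), (4.12) and $|S_{il}|\le\Theta$, the vector $x=S_i$ satisfies (2.6) with $a=C\omega\sqrt\Theta$. By minimality, $\hat S_i$ satisfies (2.6) with the same $a$. Subtracting the two sets of constraints gives

$$|\hat S_i-S_i|_m\le\min\{4a\sqrt{\delta_m},\ 2a^2\sqrt m\}.$$

This proves (4.6) for powers of two. For any other $m$, use $|x|_m\le\sqrt2\,|x|_{m'}$, where $m'$ is the largest power of two below $m$. Finally, (4.7) follows from (4.10) and the first three bounds in (4.11), with $\varepsilon$ in place of $s$. ∎

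*Proof of Theorem 2.2.* Steps 1–3 are applied on at most $nM$ scales. Let $\Omega$ be the event that (4.5) holds on all of them, so that $P(\Omega^c)\le(nM)^{-19}$. Every block has $K\ge n\ge t$, and so Lemma 4.3 applies. Put

$$\lambda=w_m^2/m\ge1,\qquad K_*=(n^2m/\lambda)^{1/(4\alpha+1)}.$$

We bound the contribution of each block to $\|\ell_{im}^{1/2}I(\Omega)\|_r$, where $I(\cdot)$ is the indicator.

The coarse block has fewer than $2n$ coefficients and bounded energy. By (4.7) it contributes at most $C\sqrt{\lambda/n}$.

On a scale with $K=2^j$ coefficients, (1.3) allows $\Theta=Q^2K^{-2\alpha}$, and $\delta_m/m\le C(\sqrt{K\lambda/m}+\lambda)/n$. By (4.6) the scale contributes at most

$$C\min\big\{K^{1/4-\alpha}K_*^{-1/4-\alpha},\ K^{-2\alpha}\big\}+CK^{-\alpha}\sqrt{\lambda/n}.\tag{4.13}$$

An ignored scale contributes at most $Q^2K^{-2\alpha}$. It has $K>n^2M\ge K_*$, so (4.13) covers it too.

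The second terms of (4.13) sum to at most $C\sqrt{\lambda/n}$. If $\alpha<1/4$, the first terms decrease geometrically on both sides of $K_*$, and their sum is at most $CK_*^{-2\alpha}$. If $\alpha\ge1/4$, their sum is at most $Cn^{-2\alpha}\le Cn^{-1/2}$. Minkowski's inequality now gives

$$\|\ell_{im}^{1/2}I(\Omega)\|_r\le C\sqrt{\Psi(\lambda,m)}.\tag{4.14}$$

For (a), $r=2$ and $\lambda\le(1+b)L_m$, since $\log n\le b\,mL_m$. It remains to treat $\Omega^c$. The choice $x=0$, $a=|S_i^{(2)}|/\sqrt{\delta_1}$ always satisfies (2.6), so

$$\max_l|\hat S_{il}|\le|S_i^{(2)}|^2/\delta_1\le n|S_i^{(2)}|^2.$$

Also $E|S_i^{(2)}|^4\le CM^2(1+s^4K)^2\le CM^4$. After summing over blocks, $\ell_{im}$ is dominated by a variable that is independent of $\Omega$ and has mean at most $C(nM)^6$. Hence $E\{\ell_{im}I(\Omega^c)\}\le C(nM)^{-13}$, which proves (2.7).

For (b), $r\ge\log M$ and $\lambda\le C\log M$. By Markov's inequality, $\ell_{im}^{1/2}I(\Omega)$ exceeds $e^3$ times the right side of (4.14) with probability at most $M^{-3}$. Take a union bound over the $M^2$ pairs $(i,m)$ and add $P(\Omega^c)$. Theorem 2.2 is proved.

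*Proof of Corollary 2.1.* The two terms of $\Psi(\log M,m)$ are equal at $m=m_*$. If $m_*>M$, the first claim is trivial. Otherwise apply (2.8) with $m=\lceil m_*\rceil$, and note that the $m$th largest squared error is at most $\ell_{im}$.

For the converse, apply Theorem 2.1(a) with $m=\lfloor c_0m_*\rfloor$, where $c_0<1$. Then $L_m\ge\frac12\log M$, and

$$\Psi(L_m,m)\ge(2c_0)^{-4\alpha/(4\alpha+1)}\,n^{-1}\log M.$$

Choose $c_0$ small enough. ∎

*Proof of Theorem 2.3.* Condition on a first copy satisfying (4.5), and write $\delta=\delta_M$. A unit vector $d$ in the range of $P$ has $d^\top Sd\ge2\delta/3$. A unit vector in its kernel has $d^\top Sd\le6\delta$. Since $\operatorname{tr}S\le M\Theta$,

$$\operatorname{rank}P\le\frac{3M\Theta}{2\delta},\qquad|(I-P)S_i|^2\le\Theta\min(6\delta,M\Theta).$$

The quadratic part of (4.10) has mean zero and covariance at most $2s^4KI$. Therefore

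$$E|P(S^{(2)}_i-S_i)|^2\le C\big(s^2M\Theta+s^4K\operatorname{rank}P\big)\le C\Theta\delta.$$

This noise term vanishes if $\delta>3M\Theta/2$, because then $P=0$. So $PS_i^{(2)}$ satisfies (4.6) with $m=M$ and $r=2$.

Here $\lambda\le2$. Summing (4.13) over the scales with $K\ge\sqrt n$ bounds their root mean squared error by

$$C\big[(n^2M)^{-2\alpha/(4\alpha+1)}+n^{-(1+\alpha)/2}\big].$$

The event that (4.5) fails on some scale contributes $O(n^{-2})$ to the mean squared error, as before, since $|PS_i^{(2)}|\le|S_i^{(2)}|$.

On the coarse block, the error equals the coarse part of $n^{-1/2}\xi_{il}$ plus a term with second moment at most $4n^{-3/2}$. By (1.3), the remaining part of $n^{-1/2}\xi_{il}$ has variance at most $Cn^{-1-\alpha}$. This proves (2.9). The upper bound in (2.10) follows, because

$$M^{-1}\sum_lE\xi_{il}^2\le2(1+1/M)\sup_B\|f\|^2.$$

For the lower bound, fix a nonzero $f\in B$ and $\gamma\in(0,1)$. Let $f_l=a_lf$, where the $a_l$ are independent and have a common smooth density supported in $[1-\gamma,1]$, with finite Fisher information $I_\gamma$. They remain independent given the data $y$. Hence, for $i\ne l$,

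$$\operatorname{Var}(a_ia_l\mid y)\ge(1-\gamma)^2\big[\operatorname{Var}(a_i\mid y)+\operatorname{Var}(a_l\mid y)\big].$$

The van Trees inequality (Gill and Levit 1995) gives $E\operatorname{Var}(a_l\mid y)\ge(n\|f\|^2+I_\gamma)^{-1}$. So every off-diagonal entry has Bayes risk at least

$$2(1-\gamma)^2\|f\|^4/(n\|f\|^2+I_\gamma).$$

Multiply by $n$, let $n\to\infty$ and then $\gamma\to0$, and take the supremum over $f$. Theorem 2.3 is proved.

*Proof of Theorem 3.1.* After division by $\sqrt n$, model (3.1) is a single block with $K=n$, $\varepsilon^2=\sigma^2/n$ and $\Theta=1$. Take $t=0$, so that $w_m^2\le(1+b)mL_m$.

The zero estimate gives the first upper bound in (3.2), and (4.7) gives the second. For the third, truncate the entries of $\hat S$ to $[-1,1]$. By Lemmas 4.2 and 4.3, its risk is at most $C\delta_m/m+4(nM)^{-20}$, which has the required order.

For the lower bound, apply Lemma 4.1 with $G_0=1$ and $\Theta=1$. Cases (i) and (ii) allow, respectively,

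$$\Theta'=c\min\Big\{1,\frac{\sigma^2L_m}n\Big\}\quad\text{and}\quad\Theta'=c\min\Big\{1,\frac{\sigma^4L_m}n,\sigma^2\sqrt{\frac{L_m}{nm}}\Big\}.$$

Since $\sigma\ge1$, the larger of these has the order of (3.2). ∎

*Proof of Proposition 3.1.* For (a), let $f_l=\kappa\psi_{00}$ for $l\ge2$. Let $f_1$ be either the same function, or that function plus coefficients $\sqrt\Theta\,v$ on a scale $j\ge1$. Here $v$ has random signs, $K=2^j\asymp n^{2/(4\alpha+1)}$ and $\Theta=c_0K^{-2\alpha}$.

For small $c_0$ all curves lie in $B$, and (4.4) with $N=1$, $\mu_0=0$ bounds the divergence between the two laws by $1/2$. Every $\rho_{1l}$, $l\ge2$, equals $1$ in one case and $(1+\Theta/\kappa^2)^{-1/2}$ in the other. These values differ by at least $c\Theta$, and the two-point testing bound proves (a).

For (b), write

$$\hat\rho_{il}-\rho_{il}=\frac{\hat\Gamma_{il}-\Gamma_{il}}{(\hat V_i\hat V_l)^{1/2}}+\rho_{il}\Big[\Big(\frac{\Gamma_{ii}\Gamma_{ll}}{\hat V_i\hat V_l}\Big)^{1/2}-1\Big].$$

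On the event (2.8), Corollary 2.1 controls the first term. The case $m=1$ of (2.8) gives $|\Gamma_{ii}/\hat V_i-1|\le C\sqrt{\Psi(\log M,1)}\le C$ for all $i$, which controls the second. ∎

## 5. Conclusion

For $\alpha<1/4$, one inner product cannot be estimated at the parametric rate, and no pairwise method attains that rate even on average over a row. Joint estimation confines the difficulty to fewer than $m_*$ partners of each curve. Under the assumptions of Theorem 2.2, the matching bounds give the minimax rate for the $m$ largest errors in a row, for every $m$.

Four questions are not settled here:

- We do not know whether the rate for $m\ll M$ can be attained in polynomial time.
- The upper bounds use only (1.3), so for $p<2$ they hold with $\alpha+1/2-1/p>0$ in place of $\alpha$. Their optimality in that case is not claimed.
- The exact minimax constant is found only in the parametric regime.
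- The noise is assumed independent across curves and of known level, whereas imaging noise is usually spatially dependent.
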